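\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Hr}{\check{\mathcal{H}}}
\newcommand{\xr}{\check{x}}
\newcommand{\yr}{\check{y}}
\newcommand{\Ar}{\check{A}}
\newcommand{\Br}{\check{B}}
\newcommand{\SG}{\mathbf{S}_G}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pH}{\textsf{pH}\xspace}
\newcommand{\GMG}{\textsf{GMG}\xspace}
\newcommand{\MOR}{\textsf{MOR}\xspace}
\newcommand{\ROM}{\textsf{ROM}\xspace}

\title{Short Proofs for the Generalized Manifold Galerkin Reduction of Port-Hamiltonian Systems}
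\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the generalized manifold Galerkin (\GMG) reduction of port-Hamiltonian (\pH) systems with an invertible structure matrix $J-R$. Glas and Mu proved that the reduced model is a \pH system if the tangent spaces of the approximation map contain the port directions and satisfy a non-degeneracy condition. We derive this theorem from one substitution and the fact that dissipative matrices are closed under inversion and compression. The longer part of their analysis concerns the genericity of the non-degeneracy condition. There, we replace normal forms and case distinctions by a sign argument for the characteristic polynomial. For fixed system matrices and a port matrix of full column rank, this determines exactly the reduced orders for which almost every basis extending the port matrix is non-degenerate. The criterion corrects one hypothesis of their genericity theorem with ports, and it covers their two mass-spring-damper examples, to which that theorem does not apply.
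\end{abstract}

\section{Introduction}

Port-Hamiltonian (\pH) systems describe physical networks through the storage, exchange and dissipation of energy \cite{vdSJ}. Their form guarantees passivity. When a large \pH system is replaced by a reduced-order model (\ROM), one therefore wants the \ROM to have the same form. Model order reduction (\MOR) methods with this property are available for linear approximation maps, see e.g.\ \cite{GPBS,CBG}, and for separable nonlinear ones \cite{Schulze}.

General nonlinear approximation maps were treated by Glas and Mu \cite{GM}, using the generalized manifold Galerkin (\GMG) reduction of \cite{BGHU}. Their main result \cite[Theorem~3.1]{GM} assumes that $J-R$ is invertible, that the range of the Jacobian $V$ of the approximation map contains the range of the port matrix $B$, and that $V^\top(J-R)^{-1}V$ is invertible. It concludes that the \ROM is a \pH system. Two further results \cite[Theorems~4.2 and~4.3]{GM} address the genericity of the last assumption. A version of the main result for state-dependent $J,R$ and linear maps appears in \cite{GHMM}, which refers to \cite{GM} for the argument. We are not aware of other proofs.

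We next review the work closest to our arguments. Egger, Habrich and Shashkov \cite{EHS} showed that Galerkin projection preserves the energy balance when the structure operator acts on the time derivative. This formulation was equipped with ports in \cite{BGZ}, where the output is expressed through the time derivative, and it was combined with nonlinear manifolds in \cite{AKS}. A projection involving $(J-R)^{-1}$ was used in \cite{Rettberg}. For canonical Hamiltonian systems, Gruber and Tezaur take the same viewpoint \cite[Remark~2.3]{GT}. They obtain generic non-degeneracy by exhibiting one basis at which a polynomial does not vanish \cite[Proposition~2.1]{GT}. Like \cite{GM}, we follow this strategy, but we find that basis in a different way.

This paper makes the following contributions, all for invertible $J-R$.
\begin{enumerate}
\item[(i)] We give a shorter proof of the main result of \cite{GM}, with state-dependent system matrices allowed (Theorem~\ref{thm:main}). It never separates $J$ from $R$ and needs no identities for the test matrix.
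\item[(ii)] We obtain generic non-degeneracy for fixed $J$ and $R\neq0$ (Theorem~\ref{thm:generic}) from the signs of the coefficients of a characteristic polynomial. This replaces the normal-form construction in \cite[Appendix~A]{GM}.
\item[(iii)] For fixed $J,R$ and $B$ of full column rank, the same argument gives a necessary and sufficient condition for generic non-degeneracy of bases $[B,U]$ (Theorem~\ref{thm:ports}). It implies \cite[Theorem~4.3]{GM} when a union of subspaces in the hypotheses is read as a sum. With the union as printed, that statement has a counterexample.
\end{enumerate}
The original proof of (i) is already elementary, so the larger savings are in (ii) and (iii).

The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting. We prove structure preservation in Section~\ref{sec:main} and the genericity results in Section~\ref{sec:generic}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:concl} concludes.

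\section{Preliminaries}\label{sec:prelim}

We describe \pH systems in terms of dissipative matrices in Section~\ref{sec:ph} and write down the \GMG reduction in Section~\ref{sec:gmg}. All matrices are real, and $\spn(M)$ is the column space of $M$.

\subsection{Port-Hamiltonian systems and dissipative matrices}\label{sec:ph}

A square matrix $C$ is \emph{dissipative} if $v^\top Cv\le0$ for all $v$. Splitting $C$ into its skew-symmetric and symmetric parts shows that this holds exactly when $C=J-R$ with $J=-J^\top$ and $R=R^\top\succeq0$. If $C$ is dissipative, then so is every \emph{compression} $V^\top CV$, and so is $C^{-1}$ when it exists, because
\begin{equation}\label{eq:closure}
v^\top(V^\top CV)v=(Vv)^\top C(Vv),
\qquad
(Cv)^\top C^{-1}(Cv)=v^\top Cv .
\end{equation}

A \emph{\pH system} with state $x(t)\in\R^N$, input $u(t)\in\R^m$ and output $y(t)\in\R^m$ has the form
\begin{equation}\label{eq:fom}
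\ddt x=A\nabla\Ham(x)+Bu,\qquad y=B^\top\nabla\Ham(x),
\end{equation}
where $A=J-R\in\R^{N\times N}$ is dissipative, $B\in\R^{N\times m}$, and $\Ham\in C^1(\R^N,\R)$ is bounded from below. The matrices may depend on the state. As in \cite{GM}, we assume throughout that $A$ is invertible, and we set $G:=A^{-1}$.

\subsection{The generalized manifold Galerkin reduction}\label{sec:gmg}

Let $\SG$ be the set of matrices $V$ with $N$ rows such that $V^\top GV$ is invertible. Consider an approximation $x\approx\varphi(\xr)$ with $\varphi\in C^1(\R^r,\R^N)$, and write $V:=D\varphi(\xr)$. For $V\in\SG$, the \GMG reduction of \eqref{eq:fom} is
\begin{equation}\label{eq:rom}
\ddt\xr=(V^\top GV)^{-1}V^\top G\,\bigl(A\nabla\Ham(\varphi(\xr))+Bu\bigr),
\qquad
\yr=B^\top\nabla\Ham(\varphi(\xr)).
\end{equation}
This is \cite[(9)]{GM} with the test matrix $W^\top=(V^\top GV)^{-1}V^\top G$ written out. State-dependent matrices are evaluated at $\varphi(\xr)$. Initial values play no role and are omitted.

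\section{Structure preservation for \pH systems}\label{sec:main}

Following the idea of \cite{EHS,GT}, one can read the state equation in \eqref{eq:fom} as $G(\ddt x-Bu)=\nabla\Ham(x)$. If the port directions are tangent to the image of $\varphi$, then the whole bracket is a tangent vector. Galerkin projection thus only replaces $G$ by its compression $V^\top GV$. This suggests the following proof.

\begin{theorem}[{\cite[Theorem~3.1]{GM}}]\label{thm:main}
Consider a \pH system \eqref{eq:fom} with invertible $A$ and a map $\varphi\in C^1(\R^r,\R^N)$. Suppose that $V=D\varphi(\xr)$ satisfies $\spn(B)\subseteq\spn(V)$ and $V\in\SG$ at each $\xr\in\R^r$. Then \eqref{eq:rom} is a \pH system with Hamiltonian $\Hr:=\Ham\circ\varphi$ and invertible structure matrix $\Ar:=(V^\top GV)^{-1}$.
\end{theorem}

\begin{proof}
Write $B=V\Br$ and substitute this into \eqref{eq:rom}. Since $GA=\Id$ and $V^\top\nabla\Ham(\varphi(\xr))=\nabla\Hr(\xr)$, we get
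\[
\ddt\xr=\Ar\,\nabla\Hr(\xr)+\Br u,\qquad \yr=\Br^\top\nabla\Hr(\xr).
\]
The matrix $\Ar$ arises from $A$ by an inversion, a compression and another inversion, so it is dissipative by \eqref{eq:closure}. The function $\Hr$ is $C^1$ and inherits every lower bound of $\Ham$.
\end{proof}

\begin{remark}
The matrix $\Ar$ and the factorization of $B$ also occur as intermediate steps in \cite{GM}. That proof goes on to establish $W^\top AW=\Ar$, to transform $J$ and $R$ separately, and to rewrite the output by means of $B^\top=B^\top WV^\top$. These three steps are not needed above. The resulting \pH representation is the same: $W^\top B=\Br$ and $W^\top AW=\Ar V^\top W=\Ar$, so $\Ar$ splits into $W^\top JW$ and $-W^\top RW$.
\end{remark}

\begin{remark}
In \cite{GM}, the lower bound on $\Ham$ is expressed through a minimizer $x_e$. Then $\Hr\ge\Ham(x_e)$, and this value is attained if $x_e$ lies in the image of $\varphi$. The existence of a minimizer of $\Hr$ is not shown in \cite{GM} and cannot be part of the conclusion in general. For instance, take $A=-\Id_3$, $B=e_1$, $\Ham(x)=x_3^2$ and $\varphi(\xr)=(\xr_1,\xr_2,\exp\xr_2)$.
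\end{remark}

\section{Existence of admissible state approximations}\label{sec:generic}

We now study the condition $V\in\SG$ for fixed matrices $J$, $R$ and $B$. Section~\ref{sec:free} treats arbitrary bases. Section~\ref{sec:ports} treats bases $V=[B,U]$, which satisfy the range condition of Theorem~\ref{thm:main} automatically.

In both cases $\det(V^\top GV)$ is a polynomial in the free entries of $V$. The zero set of a nonzero real polynomial has Lebesgue measure zero, by Fubini's theorem and induction on the number of variables. Hence \emph{if one choice of the free entries gives $V\in\SG$, then almost every choice does}. The empty matrix has determinant $1$.

\subsection{Arbitrary bases}\label{sec:free}

The next lemma supplies the required choice. Its proof adapts the classical argument, usually attributed to Stodola, that the coefficients of a stable real polynomial have one sign. The spectral facts in its first paragraph are well known, see e.g.\ \cite{MMW}.

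\begin{lemma}\label{lem:minor}
Let $C$ be dissipative and let $0\le s\le\rank C$. If $s$ is even or $C$ is not skew-symmetric, then $C$ has a nonzero principal minor of order $s$.
\end{lemma}

\begin{proof}
An eigenvalue $\lambda$ of $C$ with complex unit eigenvector $v$ satisfies $2\operatorname{Re}\lambda=v^*(C+C^\top)v\le0$. If $\lambda=0$, semi-definiteness gives $(C+C^\top)v=0$ and hence $C^\top v=0$. So $\ker C\perp\spn(C)$, whence $\ker C^2=\ker C$. Thus $C$ has exactly $\rank C$ nonzero eigenvalues, counted with multiplicity.

Pairing complex conjugates, we obtain a polynomial of degree $\rank C$,
\[
p(t):=\det(\Id-tC)=\prod_i(1+a_it)\prod_j(1+b_jt+c_jt^2),
\qquad a_i,c_j>0,\quad b_j\ge0 .
\]
Its coefficient of $t^s$ is $(-1)^s$ times the sum of the principal minors of order $s$, so it suffices to show that this coefficient is positive. Note that $\sum_ia_i+\sum_jb_j=-\tr C$.

If $C$ is skew-symmetric, then $\tr C=0$, so $p(t)=\prod_j(1+c_jt^2)$ and the claim holds for even $s$. Otherwise $C+C^\top\preceq0$ is nonzero, so $\tr C<0$, and some factor has only positive coefficients up to its degree. A nonconstant polynomial with this property keeps it when multiplied by any of the factors. Hence $p$ has it too.
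\end{proof}

\begin{theorem}[{\cite[Theorem~4.2]{GM}}]\label{thm:generic}
Let $A=J-R\in\R^{N\times N}$ be dissipative and invertible, with $R\ne0$, and let $1\le r\le N$. Then almost every $U\in\R^{N\times r}$ belongs to $\SG$.
\end{theorem}

\begin{proof}
The matrix $G$ is dissipative by \eqref{eq:closure}, has rank $N$, and is not skew-symmetric because $A$ is not. By Lemma~\ref{lem:minor}, some $r$ columns of $\Id_N$ form a matrix $U$ with $\det(U^\top GU)\neq0$. One such $U$ suffices.
\end{proof}

\subsection{Bases containing the port matrix}\label{sec:ports}

To prescribe columns of $V$, we pass to orthogonal complements. Let $V$ have full column rank, and let the columns of $Z$ be a basis of $\spn(V)^\perp$. Then
\begin{equation}\label{eq:nullity}
\dim\ker(V^\top GV)=\dim\bigl(\spn(V)\cap\spn(AZ)\bigr)=\dim\ker(Z^\top AZ).
\end{equation}
Indeed, $V^\top GVv=0$ means $Vv\in\spn(AZ)$, and $Z^\top AZw=0$ means $AZw\in\spn(V)$. This is a form of the nullity theorem \cite{Gustafson,FM}.

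\begin{theorem}\label{thm:ports}
Let $A=J-R\in\R^{N\times N}$ be dissipative and invertible, let $B\in\R^{N\times m}$ have full column rank, and set $d:=\dim\ker(B^\top GB)$. For $1\le k\le N-m$, the following are equivalent.
\begin{enumerate}
\item[(a)] $[B,U]\in\SG$ for almost every $U\in\R^{N\times k}$.
\item[(b)] $[B,U]\in\SG$ for some $U\in\R^{N\times k}$.
\item[(c)] We have $k\ge d$. In addition, $N-m-k$ is even or $\spn(R)\not\subseteq\spn(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already seen that (a) and (b) are equivalent. Let the columns of $P$ be an orthonormal basis of $\spn(B)^\perp$, and put
\[
C:=P^\top AP,\qquad s:=N-m-k .
\]
The matrix $C$ is dissipative, and $\rank C=N-m-d$ by \eqref{eq:nullity}. It is skew-symmetric exactly when $P^\top RP=0$. As $R\succeq0$, this means $RP=0$, that is, $\spn(R)\subseteq\spn(B)$. Therefore (c) is precisely the hypothesis of Lemma~\ref{lem:minor} for $C$ and $s$.

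Assume (c). By the lemma, some $s$ columns of $P$ form a matrix $Z$ for which $Z^\top AZ$ is invertible. Let $U$ consist of the other $k$ columns of $P$. Then $\spn(Z)=\spn([B,U])^\perp$, and \eqref{eq:nullity} gives (b).

Assume (b). Then $[B,U]$ has full column rank, so $\spn([B,U])^\perp$ has a basis $Z=PK$ with $s$ columns. By \eqref{eq:nullity}, the $s\times s$ matrix $K^\top CK$ is invertible. Hence $s\le\rank C$, and $s$ is even if $C$ is skew-symmetric. This is (c).
\end{proof}

The matrix $U$ found in the proof satisfies $B^\top U=0$. Under (c), non-degeneracy is therefore also generic within the linear space $\{U: B^\top U=0\}$, from which the bases in \cite{GM} are taken.

To compare with \cite[Theorem~4.3]{GM}, we introduce the dissipation matrix of $G$,
\[
R_G:=-\tfrac12(G+G^\top)=G^\top RG=GRG^\top .
\]

\begin{corollary}\label{cor:GM}
In the setting of Theorem~\ref{thm:ports}, suppose that $B^\top GB$ is invertible and that $\ker R_G+\spn(B)\neq\R^N$. Then (a) holds for all $1\le k\le N-m$.
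\end{corollary}

\begin{proof}
We have $d=0$ and $\R^N=\ker(B^\top G)\oplus\spn(B)$. If $\spn(R)\subseteq\spn(B)$, then $\ker(B^\top G)\subseteq\ker(RG)\subseteq\ker R_G$, which contradicts the hypothesis. So (c) holds.
\end{proof}

\begin{remark}\label{rem:GM}
In \cite[Theorem~4.3]{GM}, statement (a) is asserted for $k\le N-\rank[B,GB]$, assuming that $R\ne0$, that $B^\top GB$ and $B^\top RB$ are invertible, and that
\begin{equation}\label{eq:union}
\ker R_G\cup\spn(B)\cup\spn(GB)\neq\R^N .
\end{equation}
With sums in place of the unions, this is a special case of Corollary~\ref{cor:GM}. The proof in \cite{GM} invokes \eqref{eq:union} only to infer that $R_G$ does not vanish on $\spn([B,GB])^\perp$. Theorem~\ref{thm:ports} also covers the statement with this property as the hypothesis, because $\spn(R)\subseteq\spn(B)$ would force $\spn(R_G)\subseteq\spn(GB)$.

With the unions taken literally, the assertion fails exactly when $\spn(R)\subseteq\spn(B)$ and $k$ is odd. Indeed, $d=0$, so (c) can fail only if $C$ is skew-symmetric, and then $N-m$ is even because $C$ is invertible. Section~\ref{sec:counter} shows that this case occurs.
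\end{remark}

\section{Examples}\label{sec:examples}

We apply Theorem~\ref{thm:ports} to the two test problems of \cite{GM} and then give the counterexample announced in Remark~\ref{rem:GM}.

\subsection{Mass-spring-damper systems}

After reordering the state if necessary, both systems in \cite[Section~5]{GM} have $N=2n$ with $n\ge2$ and
\[
A=\begin{bmatrix}0&T\\-T^\top&-D\end{bmatrix},\qquad
B=\begin{bmatrix}0\\e_1\end{bmatrix},\qquad\text{so that}\qquad
GB=\begin{bmatrix}-T^{-\top}e_1\\0\end{bmatrix}.
\]
Here $T\in\R^{n\times n}$ is invertible and $D$ is diagonal and positive definite. Since $B^\top GB=0$, \cite[Theorem~4.3]{GM} does not apply. However, $d=1$ and $\rank R=n>1=\rank B$, so condition (c) holds for all $1\le k\le N-1$. Thus, for every reduced order $2\le r\le N$, almost every linear map $\varphi(\xr)=[B,U]\xr$ yields a well-defined \ROM of \pH form.

\subsection{A system damped only at the port}\label{sec:counter}

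Let
\[
A=\begin{bmatrix}-1&0&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad B=e_1 .
\]
Then $G=A^\top$, $GB=-B$ and $R_G=R=e_1e_1^\top$. In particular, $B^\top GB=-1$, $B^\top RB=1$ and $N-\rank[B,GB]=2$. The set in \eqref{eq:union} is the union of a plane and a line, so all printed hypotheses of \cite[Theorem~4.3]{GM} hold with $k=1$. Nevertheless, every $U=(\alpha,\beta,\gamma)^\top$ gives
\[
\det\bigl([B,U]^\top G[B,U]\bigr)=\det\begin{bmatrix}-1&-\alpha\\-\alpha&-\alpha^2\end{bmatrix}=0 .
\]

\section{Conclusions}\label{sec:concl}

For \pH systems with invertible $J-R$, we reduced the theory in \cite{GM} to two properties of dissipative matrices. Their closure under inversion and compression gives structure preservation under the range and non-degeneracy conditions. The absence of cancellation in their characteristic polynomials determines the reduced orders at which non-degeneracy is generic, also for bases that contain a given port matrix of full column rank. As in \cite{GM}, the genericity results concern one Jacobian at a time. For nonlinear approximation maps or state-dependent system matrices, they do not guarantee non-degeneracy at all reduced states simultaneously, and this remains a hypothesis of Theorem~\ref{thm:main}.

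\end{document}
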